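\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\rm T}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bR}{{\bf R}}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof for a parallel-in-time preconditioner in Crank--Nicolson parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the parallel-in-time (PinT) preconditioner of Lin and Wu for the Schur complement of a Crank--Nicolson discretized parabolic optimal control problem. They proved that, when the circulant parameter $\alpha$ is below an explicit threshold, the preconditioned matrix has its spectrum in $[3/8,3/2]$, so that the preconditioned conjugate gradient (PCG) method converges with factor $1/3$ for all mesh sizes and regularization parameters. We give a short proof of this theorem, with the same constants and a larger threshold. The preconditioner is compared directly with the Schur complement: one bound is the triangle inequality, and the other follows by completing one square. No intermediate preconditioner, diagonalization or separate invertibility argument is needed. As a supplement, we show that $\alpha$ may be of the order of the time step rather than its square.
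\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Given $\gamma>0$ and functions $f$, $g$, $y_0$, the model problem is to find a state $y$ and a control $u$ that minimize
\begin{equation}\label{eq:ocp}
\frac12\|y-g\|_{L^2(\Omega\times(0,T))}^2+\frac\gamma2\|u\|_{L^2(\Omega\times(0,T))}^2
\end{equation}
under the constraint
\[
y_t-\nabla\cdot(a\nabla y)=f+u\ \text{ in }\Omega\times(0,T),\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y_0,
\]
where $a=a(x)\ge0$. Let the symmetric positive semi-definite matrix $L_h\in\mathbb R^{J\times J}$ discretize $-\nabla\cdot(a\nabla)$, and apply the Crank--Nicolson scheme with $N$ steps of size $\tau=T/N$ to the optimality system. After eliminating the control and changing variables, Lin and Wu \cite{LW} arrive at the symmetric saddle point matrix
\begin{equation}\label{eq:kkt}
\frac12\begin{bmatrix}\tau I&G\tr\\ G&-\frac{\tau}{\gamma}I\end{bmatrix},\qquad G=2B\otimes I_J+\tau I_N\otimes L_h .
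\end{equation}
Here $I=I_{NJ}$, and $B$ is the lower triangular Toeplitz matrix written out in Section~\ref{sec:prec}. The main cost of solving with \eqref{eq:kkt} lies in its Schur complement, a multiple of $\bK=\tau I+(\gamma/\tau)GG\tr$.

For matrices of this form, the matching Schur complement (MSC) preconditioner $\bP$ of Pearson and Wathen \cite{PW} places the eigenvalues of $\bP^{-1}\bK$ in $[1/2,1]$; see \cite{PSW,LP} for time-dependent problems. Applying $\bP^{-1}$ is sequential in time. Lin and Wu therefore replace $B$ in $\bP$ by an $\alpha$-circulant matrix, which gives a PinT preconditioner $\bP_\alpha$. Their main theorem states that
\begin{equation}\label{eq:LW}
\sigma(\bP_\alpha^{-1}\bK)\subset\left[\tfrac38,\tfrac32\right]\quad\text{for}\quad
0<\alpha\le\nu:=\min\left\{\frac{\tau}{24\sqrt\gamma},\frac{\tau^{3/2}}{2\sqrt{6\gamma}\,T},\frac{\tau^2}{8\sqrt{3\gamma}\,T},\frac13\right\},
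\end{equation}
and hence that $k$ PCG steps multiply the energy norm of the error by at most $2/3^k$.

Other diagonalization-based preconditioners for \eqref{eq:ocp} are studied in \cite{WZ,BSM,FH24,HFL,FH26}. Among these, Fung and Hon \cite{FH26} treat the Crank--Nicolson system by GMRES with a rotated block-diagonal preconditioner. Lin, Li and Hon \cite{LLH} develop a GMRES theory for $\alpha$-circulant preconditioning of block triangular Toeplitz systems, based on the norm of the perturbation. These works concern different preconditioned matrices, and we know of no proof of \eqref{eq:LW} other than the original one.

That proof passes from $\bK$ to $\bP$ and then from $\bP$ to $\bP_\alpha$. It diagonalizes the symmetric part of the $\alpha$-circulant matrix by a Fourier transform, proves invertibility of $\bP_\alpha$ separately for odd and even $N$, and computes the Gram matrix of the perturbation. It then expands $\bP$ and $\bP_\alpha$ in powers of $L_h$ and compares the coefficients from above and from below.

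The proof given here dispenses with all of these steps. We write the quadratic forms of $\bK$ and $\bP_\alpha$ as $\|\bx\|^2+\|\by\|^2$ and $\|\bx+\by+\bz\|^2$, where $\bz$ is the contribution of the circulant perturbation, and compare them using two facts read off from the matrix entries. Three ideas come from earlier work. The comparison for $\bz=0$ is the argument of Pearson and Wathen \cite{PW}. The formula \eqref{eq:sym} for the symmetric part appears in diagonalized form in \cite{LW}. A weighted square like the one in \eqref{eq:square} is also used there, on the temporal matrices. The saving comes from completing the square with the whole space--time matrix and comparing with $\bK$ itself, so that nothing has to be expanded. No result of \cite{LW} is assumed.

Section~\ref{sec:prec} defines and rescales the matrices. Section~\ref{sec:main} contains the entire proof of \eqref{eq:LW} and of the PCG estimate. Section~\ref{sec:ext} is a supplement on larger values of $\alpha$, and Section~\ref{sec:end} concludes.

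\section{The Schur Complement and the PinT Preconditioner}\label{sec:prec}
This section recalls the definitions of \cite{LW} and puts them in a normalized form.

Let $q_0=1$ and $q_k=2(-1)^k$ for $k\ge1$. The $N\times N$ matrices $B$ and $\tilde B$ have entries
\begin{equation}\label{eq:B}
B(i,j)=\begin{cases}q_{i-j},&i\ge j,\\0,&i<j,\end{cases}\qquad
\tilde B(i,j)=\begin{cases}0,&i\ge j,\\q_{N+i-j},&i<j,\end{cases}
\end{equation}
and $B_\alpha=B+\alpha\tilde B$. With $\eta=\gamma/\tau$, the Schur complement system is
\begin{equation}\label{eq:sys}
\bK v=b,\qquad \bK=\tau I+\eta GG\tr,
\end{equation}
and the preconditioner is
\[
\bP_\alpha=\bR_\alpha\bR_\alpha\tr,\qquad
\bR_\alpha=(\sqrt\tau I_N+2\sqrt\eta B_\alpha)\otimes I_J+\tau\sqrt\eta\,I_N\otimes L_h .
\]
Since $B_\alpha$ is $\alpha$-circulant, a diagonal scaling and a fast Fourier transform split a solve with $\bR_\alpha$ or $\bR_\alpha\tr$ into $N$ independent spatial problems. This is the reason for using $\bP_\alpha$, but it plays no role in the analysis.

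Set
\[
c=\frac{2\sqrt\gamma}{\tau},\qquad A=cB\otimes I_J+\sqrt\gamma\,I_N\otimes L_h,\qquad E=c\alpha\,\tilde B\otimes I_J .
\]
Then $\bK=\tau(I+AA\tr)$ and $\bR_\alpha=\sqrt\tau\,(I+A+E)$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For $\bx\in\mathbb R^{NJ}$ we write $\by=A\tr\bx$ and $\bz=E\tr\bx$, so that
\begin{equation}\label{eq:forms}
\bx\tr\bK\bx=\tau\left(\|\bx\|^2+\|\by\|^2\right),\qquad \bx\tr\bP_\alpha\bx=\tau\|\bx+\by+\bz\|^2 .
\end{equation}

\section{Spectrum of $\bP_\alpha^{-1}\bK$ and Convergence of the PCG Solver}\label{sec:main}
We first record the two facts that the proof needs, then bound the spectrum, and finally deduce the convergence rate. For symmetric matrices, $H_1\preceq H_2$ means that $H_2-H_1$ is positive semi-definite.

\begin{lemma}\label{lem:facts}
Let $0<\alpha\le1$. For every $\bx\in\mathbb R^{NJ}$,
\[
\bx\tr(\by+\bz)\ge-c\alpha\|\bx\|^2,\qquad \|\bz\|^2\le2N(N-1)(c\alpha)^2\|\bx\|^2 .
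\]
\end{lemma}
\begin{proof}
Put $\beta=(-1)^N\alpha$ and $w=((-1)^i)_{i=1}^N$. By \eqref{eq:B}, the matrix $\frac12(B_\alpha+B_\alpha\tr)$ has diagonal entries $1$ and off-diagonal entries $(1+\beta)(-1)^{i+j}$. As $1+\beta\ge0$,
\begin{equation}\label{eq:sym}
\tfrac12(B_\alpha+B_\alpha\tr)=(1+\beta)ww\tr-\beta I_N\succeq-\alpha I_N .
\end{equation}
The first inequality follows, because
\[
\bx\tr(\by+\bz)=c\,\bx\tr(B_\alpha\otimes I_J)\bx+\sqrt\gamma\,\bx\tr(I_N\otimes L_h)\bx
\]
and the last term is nonnegative. For the second, $\tilde B$ has $N(N-1)/2$ nonzero entries, each equal to $\pm2$, so $\|\tilde B\|^2\le\|\tilde B\|_F^2=2N(N-1)$.
\end{proof}

Define
\[
\nu_*=\min\left\{1,\frac{\tau^2}{12\sqrt\gamma\,T}\right\}.
\]
Since $12<8\sqrt3$, we have $\nu<\nu_*$. The next theorem therefore contains \eqref{eq:LW}.

\begin{theorem}\label{thm:spec}
If $0<\alpha\le\nu_*$, then $\bP_\alpha$ is positive definite and $\sigma(\bP_\alpha^{-1}\bK)\subset\left[\frac38,\frac32\right]$.
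\end{theorem}
\begin{proof}
The hypothesis gives $c\alpha\le1/(6N)$, so Lemma~\ref{lem:facts} yields
\begin{equation}\label{eq:two}
6\,\bx\tr(\by+\bz)\ge-\tfrac1N\|\bx\|^2,\qquad \|\bz\|^2\le\tfrac1{18}\left(1-\tfrac1N\right)\|\bx\|^2 .
\end{equation}
In particular $\|\bz\|\le\frac14\|\bx\|$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|\bx+\by+\bz\|^2\le\left(\tfrac54\|\bx\|+\|\by\|\right)^2\le\tfrac{41}{16}\left(\|\bx\|^2+\|\by\|^2\right)\le\tfrac83\left(\|\bx\|^2+\|\by\|^2\right).
\]
In the other direction, we complete the square in $\by$ and apply \eqref{eq:two}:
\begin{align}
3\|\bx+\by+\bz\|^2-2\left(\|\bx\|^2+\|\by\|^2\right)
&=\|\by+3\bz\|^2+\|\bx\|^2+6\,\bx\tr(\by+\bz)-6\|\bz\|^2\label{eq:square}\\
&\ge\tfrac23\left(1-\tfrac1N\right)\|\bx\|^2\ge0 .\notag
\end{align}
By \eqref{eq:forms}, these two bounds say that $\frac23\bK\preceq\bP_\alpha\preceq\frac83\bK$. As $\bK\succeq\tau I$, the matrix $\bP_\alpha$ is positive definite. Each eigenvalue of $\bP_\alpha^{-1}\bK$ is a value of $\bx\tr\bK\bx/\bx\tr\bP_\alpha\bx$ with real $\bx\ne0$, and so lies in $\left[\frac38,\frac32\right]$.
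\end{proof}

\begin{remark}
The proof uses $L_h$ only through $\xi\tr L_h\xi\ge0$ for $\xi\in\mathbb R^J$. Theorem~\ref{thm:spec}, and Theorem~\ref{thm:pcg} below, therefore also hold for nonsymmetric $L_h$ with positive semi-definite symmetric part.
\end{remark}

The passage to PCG uses the textbook Chebyshev estimate. Write $\|v\|_H=(v\tr Hv)^{1/2}$.

\begin{lemma}[see, e.g., \cite{AL,Saad}]\label{lem:cg}
Let $H$ and $M$ be symmetric positive definite, with $\sigma(M^{-1}H)\subset[\lambda_-,\lambda_+]$ and $\lambda_->0$. For any initial vector $v^0$, the PCG iterates $v^k$ for $Hv=b$ with preconditioner $M$ satisfy
\[
\|v^k-v\|_H\le2\left(\frac{\sqrt{\lambda_+/\lambda_-}-1}{\sqrt{\lambda_+/\lambda_-}+1}\right)^k\|v^0-v\|_H,\qquad k\ge1 .
\]
\end{lemma}

\begin{theorem}\label{thm:pcg}
Let $0<\alpha\le\nu_*$, which includes every $\alpha\in(0,\nu]$. For any initial vector $v^0$, the PCG iterates for \eqref{eq:sys} with preconditioner $\bP_\alpha$ satisfy
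\[
\|v^k-v\|_{\bK}\le\frac{2}{3^k}\|v^0-v\|_{\bK},\qquad k\ge1 .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:spec}, Lemma~\ref{lem:cg} applies with $\lambda_+/\lambda_-=4$.
\end{proof}

\section{A Range of $\alpha$ Proportional to the Time Step}\label{sec:ext}
The proof of the theorem of Lin and Wu is now finished. This section gives a further use of \eqref{eq:forms}. For fixed $\gamma$ and $T$, both $\nu$ and $\nu_*$ are of order $\tau^2$. Larger values of $\alpha$ are of interest because the diagonal scaling used to apply $\bP_\alpha^{-1}$ has condition number $\alpha^{-(N-1)/N}$. Order $\tau$ can be reached by estimating $\bz$ in terms of both $\bx$ and $\by$. Here the symmetry of $L_h$ is used.

\begin{proposition}\label{prop:ext}
The conclusions of Theorems~\ref{thm:spec} and~\ref{thm:pcg} also hold for
\[
0<\alpha\le\frac{\tau}{6\left(\tau+2\sqrt\gamma+2\gamma^{1/4}\sqrt T\right)} .
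\]
\end{proposition}
\begin{proof}
The hypothesis reads $\alpha(1+c+\sqrt{2cN})\le\frac16$. Put
\[
s=(\|\bx\|^2+\|\by\|^2)^{1/2},\qquad \xi=(w\tr\otimes I_J)\bx,\qquad \by_1=c(B\tr\otimes I_J)\bx .
\]
By \eqref{eq:B}, $B+B\tr=2ww\tr$. Hence
\[
0\le c\|\xi\|^2\le\bx\tr\by\le\tfrac12s^2,\qquad \by_1\tr(\by-\by_1)=c\sqrt\gamma\,\xi\tr L_h\xi\ge0 .
\]
The first relation gives $s\le\|\bx+\by\|\le\sqrt2\,s$, and the second gives $\|\by_1\|\le\|\by\|\le s$. Again by \eqref{eq:B},
\[
(-1)^N\tilde B\tr=B-I_N=2ww\tr-B\tr-I_N .
\]
Since $\|w\|=\sqrt N$, it follows that
\[
\|\bz\|=\alpha\|2c\,w\otimes\xi-\by_1-c\bx\|\le\alpha\left(\sqrt{2cN}+1+c\right)s\le\tfrac16s .
\]
Thus $\frac56s\le\|\bx+\by+\bz\|\le(\sqrt2+\frac16)s$. As $(\frac56)^2>\frac23$ and $(\sqrt2+\frac16)^2<\frac83$, we obtain $\frac23\bK\preceq\bP_\alpha\preceq\frac83\bK$ from \eqref{eq:forms}, and both conclusions follow as before.
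\end{proof}

\section{Concluding Remarks}\label{sec:end}
The spectral interval $[3/8,3/2]$ and the PCG factor $1/3$ for the preconditioner of Lin and Wu have been derived from two properties of the temporal matrices: the symmetric part of $B_\alpha$ is at least $-\alpha I_N$, and $\|\tilde B\|_F^2=2N(N-1)$. Comparing $\bP_\alpha$ directly with $\bK$ reduces the rest to the triangle inequality and the identity \eqref{eq:square}. It also replaces the four restrictions on $\alpha$ by two, and it covers nonsymmetric spatial matrices with positive semi-definite symmetric part.

\end{document}
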